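# A (2 + ε)-APPROXIMATION FOR PARTIAL CAPACITATED VERTEX COVER WITH EDGE DEMANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted *partial capacitated vertex cover problem* (PCVC) with soft capacities, edges of total demand at least $L$ must be assigned, each in full, to purchased copies of their endpoints. Bar-Yehuda, Flysher, Mestre, and Rawitz obtained the ratio 3 for both separable and inseparable demands, and the ratio $\Delta+1$ in hypergraphs with edges of size at most $\Delta$. For every fixed $\varepsilon>0$ and both kinds of demands, we improve these ratios to $2+\varepsilon$ and $\Delta+\varepsilon$. The algorithm is deterministic and takes time $n^{O(1/\varepsilon^2)}$ on inputs of length $n$. When all edges must be covered, and in the prize collecting version, we obtain the ratio $\Delta$ in polynomial time. For every fixed $\Delta\ge2$, no constant ratio below $\Delta$ is possible under the unique games conjecture, unless P = NP.

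**Key words.** approximation algorithms, soft capacities, partial covering, prize collecting covering, primal-dual method

**AMS subject classifications.** 68W25, 90C27

## 1. Introduction.

**1.1. The problems.** Let $G=(V,E)$ be a hypergraph in which every edge has at most $\Delta$ endpoints, where $\Delta\ge2$. Parallel edges are allowed, and graphs are the case $\Delta=2$. An edge $e$ has a positive integer *demand* $\ell(e)$. A vertex $v$ has a positive integer *capacity* $c(v)$ and a nonnegative rational *weight* $w(v)$. Capacities are *soft*: any number of copies of $v$ may be bought at $w(v)$ each.

A solution gives each vertex $v$ a set $A(v)$ of incident edges, these sets being disjoint, and buys $\alpha(v)$ copies of $v$. Its cost is $\sum_v\alpha(v)w(v)$. With *separable* demands we require $\ell(A(v))\le\alpha(v)c(v)$. With *inseparable* demands, $A(v)$ must be packed into $\alpha(v)$ bins of capacity $c(v)$. Neither model allows an edge to be divided between different vertices.

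In *capacitated vertex cover* (CVC) every edge must be assigned. In *partial* CVC (PCVC) the assigned edges must have total demand at least a given number $L$. In *prize collecting* CVC (PC-CVC) an edge $e$ may be left unassigned for a penalty $p(e)\ge0$, which is added to the cost.

**1.2. Motivation.** These problems describe the purchase of servers for indivisible jobs, where each job is compatible with only a few server types. With unit demands, they can be approximated within the same factor $\Delta$ as ordinary vertex cover. With arbitrary demands, the known ratio has been $\Delta+1$. For graphs, the natural linear relaxation cannot give anything better, since its integrality gap is at least 3 (Appendix A). We show that the extra unit is nevertheless avoidable.

**1.3. Related work.** Guha, Hassin, Khuller, and Or [8] introduced CVC. Their primal-dual algorithm has ratio $\Delta$ for unit demands and $\Delta+1$ for separable demands. Gandhi et al. [6] reached the ratio 2 for unit demands in graphs by dependent rounding.

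For partial covering without capacities, the ratio $\Delta$ is due to Bar-Yehuda [1] and to Gandhi, Khuller, and Srinivasan [7]. Mestre [11] gave a 2-approximation for PCVC with unit demands in graphs. The closest work is that of Bar-Yehuda, Flysher, Mestre, and Rawitz [2]. For PCVC and PC-CVC they proved the ratio $\Delta$ with unit demands, and $\Delta+1$ with separable or inseparable demands. To our knowledge, the ratio $\Delta+1$ has not been improved since, even for CVC in graphs.

Later progress concerns other models. With *hard* capacities the number of copies is limited, and the weighted problem is as hard as set cover [3]. Kao [9] and Wong [16] obtained the ratio $\Delta$ for the unweighted problem, and Shiau et al. [13] extended it to partial covering. These results treat demand as divisible among the endpoints of an edge. Dabas, Khuller, and Rivkin [4] studied unit demands with several covering requirements.

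Khot and Regev [10] showed that, under the unique games conjecture, vertex cover is NP-hard to approximate within any constant below $\Delta$, for each fixed $\Delta$. A recent preprint [12] reports this hardness for graphs without the conjecture. Vertex cover is a special case of all three of our problems.

**1.4. Our results.** For soft capacities, arbitrary weights, and either separable or inseparable demands, we give the following deterministic algorithms.

- A $(\Delta+\varepsilon)$-approximation for PCVC in time $n^{O(1/\varepsilon^2)}$, for every $0<\varepsilon\le1$ (Theorem 4.3). The exponent does not depend on $\Delta$.
- Polynomial time $\Delta$-approximations for CVC and PC-CVC (Theorems 3.5 and 5.1).

Our PCVC algorithm is much slower than that of [2], and we leave open whether its $\varepsilon$ can be removed.

As in [8], we raise edge prices in proportion to demand, and a vertex may pay for itself using edges that were covered earlier. In previous analyses, an edge could be charged twice by the vertex that covers it and once by each other endpoint. Two changes save one of these charges. First, an edge that pays several vertices is *shared* between them, so that each carries it in only one of two solutions. Second, an edge that fills more than half a copy stops rising in price at half the cost of covering it alone.

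We resolve shared edges by a standard pairing argument; see [5, 15] and the sorted slots of [14]. Guessing expensive vertices is a familiar device in partial covering [7, 11]. Edge detachment and anchor vertices come from [2].

**1.5. Overview.** Section 2 sets up the terminology and the pairing argument. Section 3 treats CVC, section 4 treats PCVC, and section 5 treats PC-CVC. All proofs cover both kinds of demands.

## 2. Preliminaries.

**2.1. Notation and terminology.** We write $E(v)$ for the edges at $v$, $n$ for the input length, and OPT for the optimal cost. Functions on edges are extended to edge sets by summation. The *size* of $e$ at $v$ is $s_v(e)=\ell(e)/c(v)$.

To *detach* $e$ from $v$ is to remove $v$ from the endpoints of $e$. An edge without endpoints is discarded (in CVC it makes the instance infeasible). With inseparable demands, we begin by detaching $e$ from $v$ whenever $s_v(e)>1$. In both models, a vertex of weight zero can then take all its edges for free, and we remove it together with them. We therefore assume, after scaling, that all weights are positive integers.

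**2.2. Narrow and wide edges.** An edge is *narrow* at $v$ if $s_v(e)\le\frac12$, and *wide* at $v$ otherwise. To *pack* a set $T\subseteq E(v)$, we buy $\lceil s_v(T)\rceil$ copies if demands are separable, and we use FIRST-FIT if they are inseparable.

OBSERVATION 1. *Packing $T$ takes at most one copy if $s_v(T)\le1$, at most two if $s_v(T)\le\frac32$, and at most $\max\{1,2s_v(T)\}$ in general.*

*Proof.* It suffices to show that $s_v(T)>N/2$ whenever $N\ge2$ copies are used. With separable demands, $s_v(T)>N-1\ge N/2$. Under FIRST-FIT, any two copies together hold size more than 1. ∎

**2.3. Claims and halvings.** A *claim* is a triple $(v,F,S)$, where $F$ and $S$ are disjoint subsets of $E(v)$. The edges of $F$ are *full* and those of $S$ are *shared*. A *plan* for $C\subseteq E$ is a list of claims, using only edges of $C$, in which every $e\in C$ satisfies one of the following:

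1. It occurs in exactly one claim, and is full there.
2. It occurs in at least two and at most $\Delta$ claims, and is shared in all of them.

Given prices $\pi:E\to\mathbb R_{\ge0}$, the *income* of a claim is $2\pi(F)+\pi(S)$. Thus the total income of a plan for $C$ is at most $\Delta\pi(C)$.

Sort $S$ by nonincreasing size, and pair the first edge with the second, the third with the fourth, and so on. A *halving* of the claim consists of the sets $T^i=F\cup S^i$, $i=1,2$, where $(S^1,S^2)$ is a partition of $S$ that splits every pair. Let $b=2s_v(F)+s_v(S)$, and let $a$ be the largest size in $S$, with $a=0$ if $S=\emptyset$. The alternating sum of the sorted sizes is at most $a$, so

$$s_v(T^1)+s_v(T^2)=b,\qquad \frac{b-a}{2}\le s_v(T^i)\le\frac{b+a}{2}.\tag{2.1}$$

The *mean cost* of the halving is the average of the costs of packing $T^1$ and packing $T^2$ at $v$.

LEMMA 2.1. *Given a plan for $C$, one can halve all its claims in polynomial time so that, for each $i\in\{1,2\}$, the union of the sets $T^i$ is $C$.*

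*Proof.* Create a node for each occurrence of a shared edge in a claim. The pairs within the claims form a matching on these nodes. Form a second matching by joining two occurrences of each shared edge. The union of two matchings is bipartite, so it has a proper coloring with colors 1 and 2. This coloring splits every pair and gives every shared edge an occurrence of each color. ∎

Packing each $T^i$ into its own copies, and keeping one occurrence of each edge, gives two solutions that cover $C$.

## 3. Capacitated vertex cover with demands.

In this section all edges must be covered.

**3.1. The algorithm.** The *rate* of an edge is $\pi(e)/\ell(e)$. For $r\ge0$, let

$$K_v(r)=\max\Big\{\sum_e\pi(e)x_e:\ \sum_e s_v(e)x_e\le r,\ \ 0\le x_e\le1\Big\},$$

where $e$ ranges over the edges that are narrow at $v$. This fractional knapsack is solved by taking edges in order of nonincreasing rate. The function $K_v$ is nondecreasing and concave, with $K_v(0)=0$. Let $\Phi_v$ be the largest of $K_v(1)$ and the numbers

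$$\pi(f)+K_v(1-s_v(f)),\qquad f\in E(v),\quad \tfrac12<s_v(f)\le1 .$$

DEFINITION 3.1. *The prices are* admissible *at $v$ if $\Phi_v\le w(v)$, and $\pi(f)\le\frac12\lceil s_v(f)\rceil w(v)$ for every edge $f$ that is wide at $v$.*

LEMMA 3.2. *If the prices are admissible at $v$, then $\pi(T)\le\lceil s_v(T)\rceil w(v)$ for every $T\subseteq E(v)$.*

*Proof.* Drop the subscript $v$, scale so that $w(v)=1$, and assume $T\ne\emptyset$. Let $k=\lceil s(T)\rceil$. Let $\sigma$ be the total size of the narrow edges of $T$, and let $j$ be the sum of $\lceil s(f)\rceil$ over its wide edges. Every wide edge satisfies $s(f)>\frac12\lceil s(f)\rceil$. Hence $j\le2k-1$ and $\sigma\le k-j/2$.

If $j\le2k-2$, then $k-j/2\ge1$, and concavity gives

$$\pi(T)\le j/2+K(k-j/2)\le j/2+(k-j/2)K(1)\le k.$$

If $j=2k-1$, then $q=\lceil s(f)\rceil$ is odd for some wide $f\in T$. The other wide edges have total size at least $(j-q)/2$, so $s(f)+\sigma\le(q+1)/2$. Since $s(f)>q-1$, we get $q=1$. Therefore $f$ and the narrow edges have total price at most $\pi(f)+K(1-s(f))\le1$. The other wide edges have total price at most $(j-1)/2=k-1$. ∎

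We compute prices with a clock $t$ that starts at 0. Every edge is initially *active*, and an active edge has price $t\ell(e)$. Once an edge is *frozen*, its price stays fixed. There are two rules.

**R1.** If an active edge $f$ is wide at $v$ and $\pi(f)=\frac12\lceil s_v(f)\rceil w(v)$, freeze $f$ and call $v$ its *sponsor*.

**R2.** If $v$ has an active edge and $\Phi_v=w(v)$, *open* $v$. That is, freeze the set $U_v$ of all active edges at $v$, and call $v$ their *owner*.

The clock advances only while no rule applies, so the prices remain admissible.

OBSERVATION 2. *If R2 applies to $v$ at time $t$, then $t\ge w(v)/c(v)$, and every active edge at $v$ is narrow there.*

*Proof.* All rates are at most $t$, so $w(v)=\Phi_v\le tc(v)$. By R1, a wide edge $f$ is frozen no later than time $\frac{\lceil s_v(f)\rceil}{2s_v(f)}\cdot\frac{w(v)}{c(v)}<\frac{w(v)}{c(v)}$. ∎

The next lemma is the main step of the analysis. It says that an opened vertex can pay for itself, whichever of its own edges end up shared.

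LEMMA 3.3. *Let $v$ be opened by R2, and let $F\subseteq U_v$. One can find in polynomial time a set $B\subseteq E(v)\setminus U_v$ such that every halving of the claim $(v,F,(U_v\setminus F)\cup B)$ has mean cost at most the income of the claim.*

We say that $v$ *borrows* the edges of $B$. The proof is deferred to section 3.2.

**Algorithm 1: COVER**

1. While there is an active edge, apply R1 or R2 if possible. Otherwise raise $t$ until one of them applies.
2. Process the opened vertices in reverse order of opening. For a vertex $v$, let $F$ be the set of edges of $U_v$ that have not been borrowed. Borrow the set $B$ of Lemma 3.3, and make the claim $(v,F,(U_v\setminus F)\cup B)$.
3. For each edge $f$ that has a sponsor $v$ and $j<2$ borrowers, make $2-j$ claims $(v,\emptyset,\{f\})$.
4. Apply Lemma 2.1 and return the cheaper of the two solutions.

Line 1 applies a rule at most $|E|$ times. Between applications the active edges have the highest rate, so each expression defining $\Phi_v$ is affine in $t$, with an integer slope of at most $c(v)$. The next event is therefore found by solving linear equations. Each event multiplies the common denominator of the rates by at most twice the largest demand or capacity. Thus all numbers have polynomial length, and the algorithm takes polynomial time.

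LEMMA 3.4. *The claims made by Algorithm 1 form a plan for $E$.*

*Proof.* A vertex borrows only edges that were frozen before it was opened. Hence all borrowers of an edge $e\in U_v$ are processed before $v$. If $e$ has no borrowers, it is full in the claim of $v$ and occurs nowhere else. Otherwise it is shared by $v$ and its borrowers, which are distinct endpoints of $e$. An edge with a sponsor and $j$ borrowers, possibly including the sponsor, is shared in $\max\{2,j\}\le\Delta$ claims. ∎

THEOREM 3.5. *Algorithm 1 is a polynomial time $\Delta$-approximation for CVC with separable or inseparable demands.*

*Proof.* A claim made in line 3 has mean cost $\frac12\lceil s_v(f)\rceil w(v)=\pi(f)$, which equals its income. By Lemmas 3.3 and 3.4, the two solutions therefore cover $E$ and have average cost at most $\Delta\pi(E)$. Applying Lemma 3.2 to each set $A(v)$ of an optimal solution gives $\pi(E)\le\mathrm{OPT}$. ∎

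**3.2. Proof of Lemma 3.3.** The prices on $E(v)$ do not change after the time $t$ at which $v$ is opened. Let $\theta=tc(v)/w(v)$, so that $\theta\ge1$ by Observation 2. Drop the subscript $v$, and measure prices and costs in units of $w(v)$. Then $\pi(e)\le\theta s(e)$ on $E(v)$, with equality on $U$.

If $K(1)=1$, let $H=\emptyset$. Otherwise let $H=\{f\}$, where $f$ is a wide edge attaining $\Phi=1$. Put $r=1-s(H)$ and $\mu=\min\{r,\frac12\}$. In both cases

$$\pi(H)+K(r)=1.\tag{3.1}$$

Admissibility gives $\pi(H)\le\frac12$, so $\theta r\ge K(r)\ge\frac12$. Together with $\theta\ge1$, this yields

$$\theta\mu\ge\tfrac12.\tag{3.2}$$

For the claim in the lemma, the quantity $b$ of (2.1) is $s(U)+s(F)+s(B)$. We construct $B$ greedily, starting from $B=H$. While $b<1$ and some narrow edge at $v$ lies outside $U\cup B$, we add such an edge of highest rate to $B$. Every edge of the resulting claim has size at most $1-\mu$.

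Fix a halving, and let $\gamma$ be its mean cost.

OBSERVATION 3. *If $b\le1+\mu$, then $\gamma\le1$. If $b\ge1$, then $\gamma\le1+\theta(b-1)$.*

*Proof.* We use (2.1) with $a\le1-\mu$, and Observation 1. If $b\le1+\mu$, both sets have size at most 1, so $\gamma\le1$.

If $1+\mu<b\le2$, one set has size at most 1 and the other at most $\frac32$. Then (3.2) gives $\gamma\le\frac32\le1+\theta(b-1)$.

If $b>2$, both sets have size more than $\frac12$. Then $\gamma\le b\le1+\theta(b-1)$. ∎

*Proof of Lemma 3.3.* Suppose first that $b\ge1$ already holds when $B=H$. By (3.1), the income is

$$\pi(H)+\theta\big(b-s(H)\big)\ \ge\ 1-\theta r+\theta(b-1+r)\ =\ 1+\theta(b-1),$$

which is at least $\gamma$ by Observation 3.

Now suppose that $b<1$ when $B=H$. We show that the income is at least 1 and that $\gamma\le1$.

Let $M$ be the multiset of narrow edges in the final claim, with the edges of $F$ counted twice. The income is $\pi(H)+\pi(M)$. If $M$ contains every narrow edge at $v$, then $\pi(M)\ge K(r)$. Otherwise the construction stopped with $b\ge1$, so $s(M)\ge r$. Let $d=\min_{e\in M}\pi(e)/s(e)$. Every narrow edge outside $M$ has $\pi(e)\le d\,s(e)$, and hence

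$$K(r)\le dr+\sum_{e\text{ narrow}}\max\{0,\pi(e)-d\,s(e)\}\le dr+\pi(M)-d\,s(M)\le\pi(M).$$

In either case (3.1) shows that the income is at least 1.

If $b\le1+\mu$, then $\gamma\le1$ by Observation 3. Otherwise the last edge $g$ added to $B$ has $s(g)>\mu$. Since $g$ is narrow, $\mu<\frac12$, so $H=\{f\}$ and $\mu=r$. Before $g$ was added we had $b<1$, so the other narrow edges of the claim have total size less than $r$. Thus $f$ and $g$ are the two largest shared edges, and they form a pair. Each $T^i$ contains exactly one of them, and so has size at most $s(f)+r=1$. Again $\gamma\le1$. ∎

## 4. Partial capacitated vertex cover with demands.

For PCVC we stop the clock when enough demand has been collected. The last step may then cost more than the remaining requirement can pay for. This is harmless at a cheap vertex. For the expensive vertices of an optimal solution, we guess their copies and count their capacity from the start.

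**4.1. The algorithm.** Let $0<\varepsilon\le1$ and $\delta=\varepsilon/10$. Assume that the instance is feasible and that $L>0$, and fix an optimal solution $(A^*,\alpha^*)$. We guess the following.

1. A number $\lambda$ with $\delta\,\mathrm{OPT}\le\lambda\le2\delta\,\mathrm{OPT}$. Vertices of weight at most $\lambda$ are *cheap*.
2. The set $Z$ of vertices $z$ with $w(z)>\lambda$ and $\alpha^*(z)\ge1$, together with the numbers $k_z=\alpha^*(z)$.
3. For each $z\in Z$, the set $P_z=\{e\in A^*(z):s_z(e)>\delta\}$. With inseparable demands, we also guess its packing into the $k_z$ copies.
4. For each cheap $v$, the set $P_v=\{e\in A^*(v):s_v(e)w(v)>\lambda\}$.

Since $1\le\mathrm{OPT}\le\ell(E)\max_v w(v)$, polynomially many values of $\lambda$ suffice. We have $\sum_z k_z<1/\delta$, so item 3 involves fewer than $1/\delta^2$ edges. Item 4 involves fewer than $1/\delta$ edges. There are thus $n^{O(1/\varepsilon^2)}$ guesses. We try them all and keep the cheapest feasible output. From now on we analyze a correct guess.

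Buy $k_z$ copies of each $z\in Z$ and place $P_z$ in them. The space left is $\rho_z=k_z-s_z(P_z)\in[0,k_z]$. Pack each edge from item 4 by itself at its vertex. These edges have size greater than 1, so packing them costs at most $2\Gamma$, where

$$\Gamma=\sum_{v\text{ cheap}}\ \sum_{e\in P_v}\lfloor s_v(e)\rfloor\,w(v).$$

Remove all guessed edges, and let $L_0$ be $L$ minus their total demand. If $L_0\le0$, we already have a solution of cost at most $\sum_z k_zw(z)+2\Gamma\le2\,\mathrm{OPT}$. Assume that $L_0>0$.

Delete every vertex that is neither cheap nor in $Z$, detaching its edges from it. Detach $e$ from $z\in Z$ if $s_z(e)>\delta$, and from a cheap $v$ if $s_v(e)w(v)>\lambda$. From here on, $E(v)$, $K_v$, and $\Phi_v$ refer to this residual instance. The sets $A^*(v)\setminus P_v$ remain a valid assignment in it. Their union $E^*$ satisfies $\ell(E^*)\ge L_0$.

Rules R1 and R2 are now used only at cheap vertices. In addition, an active edge may be marked as *reserved*. A reserved edge stays active, and when it is frozen it loses both its mark and its previous owner. An edge is *secured* if it is frozen or reserved. Each $z\in Z$ uses the following rules, which handle one edge at a time.

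**R3.** If $t=w(z)/c(z)$ and $e\in E(z)$ is active, freeze $e$ and make $z$ its owner.

**R4.** If $e\in E(z)$ is not secured, and the reserved edges of $E(z)$ have total size less than $\rho_z$ at $z$, reserve $e$ and make $z$ its owner.

**Algorithm 2: PARTIAL** (for one guess)

1. Run the clock with rules R1–R4, raising $t$ only while no rule applies. Stop just before the first rule application that would bring the secured demand to at least $L_0$. Call this application the *pending step*. Let $\tau$ be the current time, $C$ the set of secured edges, and $L'=L_0-\ell(C)>0$.
2. For each $z\in Z$, let $U_z$ be the set of edges it owns. Sort $E(z)\cap C$ by nonincreasing rate. Let $Q_z$ be the shortest prefix of size at least $\rho_z$, or the whole list if there is no such prefix. The vertex $z$ borrows $Q_z\setminus U_z$.
3. Execute lines 2 and 3 of Algorithm 1, counting the borrowers in $Z$ as well.
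4. For each $z\in Z$, let $F_z$ be the set of edges of $U_z$ that have not been borrowed. Make the claim $(z,F_z,(U_z\cup Q_z)\setminus F_z)$.
5. Halve all claims by Lemma 2.1. Complete both solutions according to the pending step:
   - For R1 at $v$, pack its edge into new copies of $v$.
   - For R2 at $v$, pack an inclusion-minimal set $X\subseteq E(v)\setminus C$ with $\ell(X)\ge L'$ into new copies of $v$.
   - For R3 or R4 at $z$, add its edge to both sets $T^1,T^2$ of $z$.
6. Pack the claims of cheap vertices as before. At each $z\in Z$, add $T^i$ to the $k_z$ copies holding $P_z$, buying further copies only when needed and using FIRST-FIT for inseparable demands. Return the cheaper solution.

Each edge is reserved at most once and frozen at most once. Without the stopping condition every edge would eventually be frozen, so the pending step exists. Each guess takes polynomial time.

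The claims form a plan for $C$. Indeed, every edge of $C$ has either one owner or one sponsor, and an owner makes its claim only after all borrowers of its edges are known. The counting in Lemma 3.4 therefore applies. Line 5 adds demand at least $L'$ from outside $C$, so both solutions are feasible.

For $z\in Z$, let $I_z$ be the income of its claim, and put

$$D_z=k_zw(z)-K_z(\rho_z).$$

By R3, all rates on $E(z)$ are at most $w(z)/c(z)$. Hence $K_z(\rho_z)\le\rho_zw(z)$, and $D_z\ge0$.

LEMMA 4.1. $\ \mathrm{OPT}\ge\pi(C)+\tau L'+\Gamma+\sum_{z\in Z}D_z$.

*Proof.* For a cheap $v$, the size of $A^*(v)\setminus P_v$ is at most the integer $\alpha^*(v)-\sum_{e\in P_v}\lfloor s_v(e)\rfloor$. By Lemma 3.2, its price is at most $w(v)$ times this integer. For $z\in Z$, the set $A^*(z)\setminus P_z$ consists of narrow edges of total size at most $\rho_z$. Its price is therefore at most $K_z(\rho_z)=k_zw(z)-D_z$. Summing over the vertices gives

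$$\mathrm{OPT}\ge\pi(E^*)+\Gamma+\sum_zD_z .$$

The quantity $\tau\ell(e)-\pi(e)$ is nonnegative for every edge, and is zero outside $C$. Consequently,

$$\pi(E^*)\ge\tau\ell(E^*)-\big(\tau\ell(C)-\pi(C)\big)\ge\pi(C)+\tau L'.\qquad∎$$

LEMMA 4.2. *In each of the two solutions, the total cost of the copies of $z\in Z$, including the $k_z$ initial ones, is at most $I_z+2D_z+6\delta k_zw(z)$.*

We prove this lemma in section 4.2, after deriving the main result from it.

THEOREM 4.3. *For every $0<\varepsilon\le1$, PCVC with separable or inseparable demands has a deterministic $(\Delta+\varepsilon)$-approximation algorithm with running time $n^{O(1/\varepsilon^2)}$. In graphs the ratio is $2+\varepsilon$.*

*Proof.* Feasibility and the running time were established above. Consider the cost of the pending step.

For R1 at $v$, the cost is at most $(s_v(e)+1)w(v)\le2\lambda$. For R2 at $v$, Observation 2 and the minimality of $X$ give $\ell(X)<L'+c(v)/2$. By Observations 1 and 2, the cost is then at most

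$$w(v)+2L'w(v)/c(v)\le\lambda+2\tau L'.$$

The cost of a pending R3 or R4 is included in Lemma 4.2.

As in Theorem 3.5, every claim at a cheap vertex has mean cost at most its income. The total income of all claims is at most $\Delta\pi(C)$. By Lemma 4.2, the average cost of the two solutions is therefore at most

$$\Delta\pi(C)+2\Big(\tau L'+\Gamma+\sum_zD_z\Big)+2\lambda+6\delta\sum_zk_zw(z).$$

The terms in parentheses are nonnegative and $\Delta\ge2$. By Lemma 4.1, the expression is at most

$$\Delta\,\mathrm{OPT}+4\delta\,\mathrm{OPT}+6\delta\,\mathrm{OPT}=(\Delta+\varepsilon)\,\mathrm{OPT}.\qquad∎$$

**4.2. Proof of Lemma 4.2.** Fix $z\in Z$, and let $\theta=\min\{1,\tau c(z)/w(z)\}$. Drop the subscript $z$, and measure prices and costs in units of $w(z)$. Every edge of $E(z)$ has size at most $\delta\le\frac1{10}$.

OBSERVATION 4.

1. *$\pi(e)\le\theta s(e)$ on $E(z)$, with equality on $U$. In particular, $K(\rho)\le\theta\rho$.*
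2. *$s(Q)\le\rho+\delta$ and $\pi(Q)\ge K(\rho)$.*
3. *If $\theta<1$, then $s(U)\le\rho+\delta$.*

*Proof.* No edge of $E(z)$ stays active beyond the time specified in R3. Each edge of $U$ was either frozen at that time or is still active. This proves part 1.

The size bound in part 2 follows from the minimality of the prefix. The price bound is trivial if $\tau=0$. Otherwise, R4 did not apply during the last advance of the clock, which leaves two possibilities. If all of $E(z)$ was secured, then $Q$ contains the support of a greedy solution for $K(\rho)$. If not, the reserved edges of $E(z)$ had size at least $\rho$. These edges belong to $C$ and have the maximum rate $\tau$. Then $Q$ consists of edges of rate $\tau$ and has size at least $\rho$. In both cases $\pi(Q)\ge K(\rho)$.

If $\theta<1$, then $z$ has acquired edges only through R4. Just after the last application of R4 at $z$, if there was one, the reserved edges of $E(z)$ had size less than $\rho+\delta$. They included all of $U$, which proves part 3. ∎

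*Proof of Lemma 4.2.* Let $y=s(U\setminus Q)+s(F)$. By Observation 4, the claim of $z$ satisfies

$$b=s(Q)+y\le\rho+\delta+y,\qquad I=\pi(Q)+\theta y\ge K(\rho)+\theta y .$$

It follows that

$$I+2D\ \ge\ 2k+\theta y-K(\rho)\ \ge\ 2k+\theta(y-\rho).$$

Let $N\ge k$ be the number of copies of $z$ in one of the solutions. It suffices to prove

$$N\le2k+\theta(y-\rho)+6\delta k.\tag{4.1}$$

By (2.1), the total size placed at $z$, including $P$ and a possible pending edge, is at most

$$(k-\rho)+\frac{b+\delta}{2}+\delta\ \le\ k+\frac{y-\rho}{2}+2\delta .$$

If $N>k$, this total exceeds $(N-1)(1-\delta)$. For separable demands this is immediate. For inseparable demands, the last copy was bought for an edge of size at most $\delta$ that fit in no other copy. Hence $N>k$ implies

$$y-\rho>2(N-1-k)-2\delta(N+1).\tag{4.2}$$

There are three cases.

*Case $N=k$.* Inequality (4.1) holds because $y\ge0$ and $\theta\rho\le k$.

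*Case $k<N\le2k$.* By (4.2), $y-\rho>-2\delta(2k+1)\ge-6\delta k$. Since $0\le\theta\le1$, inequality (4.1) follows.

*Case $N\ge2k+1$.* The right side of (4.2) increases with $N$, so

$$y-\rho>2k-4\delta(k+1)\ge2k-8\delta k\ge k+2\delta .$$

If $\theta<1$, Observation 4 would give $y-\rho\le2s(U)-\rho\le k+2\delta$, a contradiction. Thus $\theta=1$. Using (4.2), $N\ge3$, and $\delta\le\frac1{10}$, we obtain

$$2k+\theta(y-\rho)>2N-2-2\delta(N+1)\ge N.\qquad∎$$

## 5. Prize collecting capacitated vertex cover.

We use the reduction of [2]. Before the preprocessing of section 2.1, give each edge $e$ a private additional endpoint $a_e$, its *anchor*, with capacity $\ell(e)$ and weight $p(e)$. Assigning $e$ to $a_e$ corresponds to paying its penalty, so the result is an equivalent CVC instance. Its edges may have $\Delta+1$ endpoints, but the anchors do not affect the ratio.

THEOREM 5.1. *PC-CVC with separable or inseparable demands has a polynomial time $\Delta$-approximation algorithm.*

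*Proof.* Run Algorithm 1 on the new instance. The only edge at an anchor $a_e$ has size 1, so R1 ensures $\Phi_{a_e}=\pi(e)\le w(a_e)/2$. Anchors are therefore never opened, and all owners and borrowers are original vertices. The proof of Lemma 3.4 shows that every edge still occurs in at most $\Delta$ claims. As in Theorem 3.5, the cost is at most $\Delta\pi(E)\le\Delta\,\mathrm{OPT}$. ∎

## Appendix A. A bad instance for the natural relaxation.

The natural relaxation of CVC minimizes $\sum_vw(v)x_v$ subject to

$$\sum_{v\in e}y_{ev}\ge1,\qquad\sum_{e\in E(v)}\ell(e)y_{ev}\le c(v)x_v,\qquad0\le y_{ev}\le x_v .$$

Take the complete graph on an even number $m$ of vertices, with unit weights and capacities $m^2$. Give demand $m^2$ to the edges of a perfect matching, and demand 1 to all other edges. Setting every $y_{ev}=\frac12$ gives a fractional solution of cost $\frac m2\big(1+\frac{m-2}{m^2}\big)$.

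In an integral solution, at least $m-2$ vertices receive a unit edge, because every three vertices span such an edge. Exactly $m/2$ vertices receive a matching edge. A vertex that receives edges of both kinds needs two copies in either demand model. The cost is thus at least $3m/2-2$, and the ratio of this bound to the fractional cost tends to 3.

The lower bound of Lemma 3.2 is stronger on this instance because $\Phi_v$ never takes a wide edge fractionally.
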